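# The Degree and the Euclidean Distance Degree of Polynomial Group Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the degree and the generic Euclidean distance degree of the neurovariety of a polynomial group convolutional neural network (PGCNN), up to a relative error $\exp(-|G|^\gamma)$. The result holds for every depth $L\ge2$, every activation degree $r\ge2$ and every sufficiently large finite group $G$. Up to this error, both invariants are those of a Segre–Veronese variety divided by $|G|^{L-1}$, although the parametrization has base points and the exact degree depends on the structure of $G$. This gives the asymptotic number of complex critical points of the square loss for general data with scalar labels. The proof rests on a general criterion under which a linear projection with base points preserves almost all of the degree and of the Euclidean distance degree.

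## 1 Introduction

A network with polynomial activation defines an algebraic variety, the closure of the set of functions that it computes. Three invariants of this *neurovariety* have a direct meaning for learning. The dimension counts degrees of freedom. The degree measures how the model fills its ambient space. The generic Euclidean distance degree, gED, counts the complex critical points of a general quadratic loss [DHOST].

Hendi, Persson and Larfors [HPL] studied the neurovariety of a PGCNN over a finite group $G$. They found its dimension and the general fiber of its parametrization, and left the degree and the gED open. They also identified the obstacle. The parametrization is a linear projection of a Segre–Veronese variety from a center that meets the variety. They therefore expected this factorization to yield only upper bounds.

The classical remedy is to compute the contribution of the base locus. Here that locus reflects the subgroups of $G$ and their representations, and for the gED one would also have to understand the singularities of the image. We avoid both computations. We write the invariants as total masses of curvature forms and deform the Segre–Veronese embedding into the network. We then show that almost no mass leaves a neighborhood of the typical parameters during the deformation.

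**Our contribution.**

1. For fixed $L,r\ge2$, we compute the degree and the gED up to a factor $1-\exp(-|G|^\gamma)$, uniformly over all finite groups (Theorem 4.1). The answers depend only on $|G|$, $L$ and $r$.
2. We show that an error term is unavoidable. The upper bound for the degree is never attained, and two groups of the same order can give different degrees (§3.2).
3. We prove a criterion for projections of Segre–Veronese varieties that makes no reference to groups or networks (Proposition 4.2).
4. We count the complex critical points of the square loss for general data with scalar labels (Corollary 4.4). We also show that singular layers do not force the Jacobian to drop rank, in contrast with the small experiments reported in [HPL] (Corollary 4.5).

**Related works.** The closest result is that of Shahverdi, Marchetti and Kohn [SMK] for ordinary polynomial CNNs. There the projection has no base points and is a birational immersion, so the invariants equal those of the Segre–Veronese variety. The latter are computed in [AH, KMQS], and related asymptotics are studied in [OSV]. For fully connected networks, Kubjas, Li and Wiesmann [KLW] treat small architectures. Graziani [Gr] proves that the gED of a shallow network is eventually a polynomial in the output dimension. We know of no earlier lower bound of the correct order for PGCNNs.

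Several ingredients of our proof are established ideas. Gaussian formulas for curvature densities are used in [DSZ], and the second fundamental form of the real Segre–Veronese variety is described as a random matrix in [BE]. Lemma A.1 combines the interpolation and resolvent methods of [PS] with second-order concentration in the style of [BCG]. Definition 2.4 is modeled on the contraction condition in the fourth moment theorem [NP].

**Notation.** We work over $\mathbb C$ and fix $L,r\ge2$. Put
$$n=|G|,\qquad d_l=r^{L-l},\qquad \mathbf d=(d_1,\dots,d_L),\qquad X=(\mathbb P^{n-1})^L,\qquad m=L(n-1).$$
Let $\mathbb S$ be the product of $L$ unit spheres in $\mathbb C^n$, with uniform probability measure $\mu$. Positive constants $C,c$, and the symbols $O,o$ as $n\to\infty$, depend only on $L$, $r$ and the constants in the hypotheses. Complex Gaussian vectors are centered and circularly symmetric.

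For a tensor or matrix $T$, we write $\|T\|$ for the Euclidean norm. If $T$ has at least two slots, $\|T\|_\flat$ is the largest operator norm of a *flattening* of $T$, that is, of a matrix obtained by splitting the slots into two nonempty sets.

## 2 Preliminaries on polar degrees and tensors

### 2.1 Polar degrees as curvature integrals

Let $\Psi$ be a polynomial map of multidegree $\mathbf d$ from $(\mathbb C^n)^L$ to a Hermitian space $W$, and put $N=\|\Psi\|^2$. It induces a rational map $\tilde\Psi:X\dashrightarrow\mathbb P(W)$. Let $V$ be the closure of the image. Let $U\subset X$ be the open set where $\tilde\Psi$ is defined and immersive, and assume $U\neq\emptyset$.

Let $J$ be the bundle of $1$-jets of $\mathcal O(\mathbf d)$. Over $U$, the dual $J^*$ is the subbundle of $U\times W$ spanned by $\Psi$ and its first derivatives, and $\mathcal O(-\mathbf d)$ is spanned by $\Psi$. Both inherit metrics from $W$. Let $\Theta$ and $\omega$ be $\sqrt{-1}/2\pi$ times the curvatures of $J$ and $\mathcal O(\mathbf d)$.

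The polar degrees $\delta_0(V)=\deg V,\ \delta_1(V),\dots,\delta_m(V)$ are Chern numbers on the Nash blow-up [Pie]. Hence
$$\deg\tilde\Psi\cdot\delta_k(V)=\int_U c_k(\Theta)\wedge\omega^{m-k}.\tag{1}$$
Their sum is $\operatorname{gED}(V)$. It equals the Euclidean distance degree for every nondegenerate quadratic form whose diagonal misses the conormal variety of $V$ [DHOST, Theorem 5.4]. For $\lambda>0$ set
$$F_V(\lambda)=\sum_k\delta_k(V)\frac{\lambda^{m-k}}{(m-k)!},\qquad \Omega=\big[\det(I+\Theta)\,e^{\lambda\omega}\big]_{\rm top}.$$
Then
$$\deg\tilde\Psi\cdot F_V(\lambda)=\int_U\Omega,\qquad \operatorname{gED}(V)=\int_0^\infty F_V(\lambda)e^{-\lambda}\,d\lambda.\tag{2}$$

**Lemma 2.1.** *At a point of $U$, choose holomorphic coordinates $w$ in which $\partial_i\bar\partial_p\log N=\delta_{ip}$. Let $\Pi$ be the orthogonal projection onto $(J^*)^\perp\subset W$, let $\zeta$ be standard Gaussian in $W$, and put $H_{ij}=\langle\Pi\,\partial_i\partial_j\Psi,\zeta\rangle/\|\Psi\|$. Then the integrands in (1) are nonnegative, and*
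$$\Omega=\mathbb E\det(\lambda I+H^*H)\,\frac{\omega^m}{m!}.$$
*The covariance $\mathbb E\,H_{ij}\overline{H_{pq}}$ is bounded above, as a Hermitian form, by*
$$K_{ij\bar p\bar q}=\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}+\partial_i\partial_j\bar\partial_p\bar\partial_q\log N,$$
*with equality if $\partial^2\bar\partial\log N=0$ at the point.*

*Proof.* Normalize the local lift so that $\Psi=(1,\psi(w))$ with $\psi(0)=0$. Expanding $\log(1+\|\psi\|^2)$ gives
$$K_{ij\bar p\bar q}=\langle\partial_i\partial_j\psi,\partial_p\partial_q\psi\rangle,\qquad \partial_i\partial_j\bar\partial_p\log N=\langle\partial_i\partial_j\psi,\partial_p\psi\rangle.$$
This proves the statement about the covariance.

Put $\eta_0=0$ and $\eta_i=\sum_jH_{ij}dw_j$. The curvature of a subbundle of a flat bundle is given by its second fundamental form. Thus, up to transposition, $\Theta_{ip}=\frac{\sqrt{-1}}{2\pi}\mathbb E\,\eta_i\wedge\bar\eta_p$. By Wick's formula, the $k\times k$ minors of $\Theta$ are
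$$\det\Theta_{\mathcal A,\mathcal B}=\frac{\sqrt{-1}^{\,k^2}}{(2\pi)^k}\sum_{\mathcal I,\mathcal I'}\mathbb E\big[\det H_{\mathcal A,\mathcal I}\,\overline{\det H_{\mathcal B,\mathcal I'}}\big]\,dw_{\mathcal I}\wedge d\bar w_{\mathcal I'}.\tag{3}$$
Therefore
$$c_k(\Theta)\wedge\frac{\omega^{m-k}}{(m-k)!}=\sum_{|\mathcal A|=|\mathcal I|=k}\mathbb E|\det H_{\mathcal A,\mathcal I}|^2\,\frac{\omega^m}{m!}.$$
Multiply by $\lambda^{m-k}$, sum over $k$ and apply Cauchy–Binet. ∎

### 2.2 The Segre–Veronese variety

The Segre–Veronese map is $\Psi_0(\theta)=\bigotimes_l\theta_l^{\otimes d_l}$. We write $N_0$, $\delta_k^0$, $F_0$ for the associated objects. Let $h_1,\dots,h_L$ be the hyperplane classes of the factors of $X$, and put $h=\sum_ld_lh_l$ and $y_l=1+h-h_l$. The Euler and jet sequences give $c(J)=(1+h)^{1-L}\prod_ly_l^n$. So the degree and the gED of the Segre–Veronese variety are
$$\mathsf D_n=\frac{(L(n-1))!}{((n-1)!)^L}\,r^{(n-1)L(L-1)/2},\qquad \mathsf E_n=\big[h_1^{n-1}\cdots h_L^{n-1}\big]\frac{\prod_l(1+h-h_l)^n}{(1-h)(1+h)^{L-1}},\tag{4}$$
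where the bracket extracts a coefficient.

For $0\le t\le1$ put $\Psi_t=(\sqrt{1-t}\,\Psi_0,\sqrt t\,\Psi)$. Its squared norm is $N_t=(1-t)N_0+tN$, and its forms are denoted by $\Theta_t,\omega_t,\Omega_t$.

**Lemma 2.2.** *For all $k$ we have $\deg\tilde\Psi\cdot\delta_k(V)\le\delta_k^0$.*

*Proof.* For $t<1$ the metrics are smooth on all of $X$, so $\int_Uc_k(\Theta_t)\wedge\omega_t^{m-k}=\delta^0_k$. Let $t\to1$ and apply Fatou's lemma. ∎

**Lemma 2.3.** *Let $\beta$ be the minimum of $\prod_l(2-\xi_l)/\xi_l$ over all $\xi\in\mathbb R_{>0}^L$ with $\sum_ld_l\xi_l=1$. Then*
$$c\,n^{-L/2}\beta^n\le\mathsf E_n\le Cn^{L+1}\beta^n,\qquad\int_0^{n/2}F_0(\lambda)e^{-\lambda}d\lambda\le Ce^{-cn}\,\mathsf E_n.$$

*Proof.* Write $\preceq$ for coefficientwise inequality. Modulo $h_l^n$, we have $y_l^n/(1+h)=\sum_{j<n}y_l^{n-1-j}(-h_l)^j$. For $l<L$ we have $y_l-h_l\succeq1$. Pairing consecutive terms shows that the sum lies between $y_l^{n-2}$ and $ny_l^n$. Thus $\delta_k^0$ is the coefficient of $\prod_lh_l^{n-1}$ in $q\,h^{m-k}$, for a polynomial $q$ with
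$$\prod_ly_l^{n-2}\preceq q\preceq n^L\prod_ly_l^n.$$

Let $\xi$ be a minimizer. Evaluating at $(h_l)=\xi$ and at $(h_l)=2\xi$ gives
$$\delta_k^0\le n^L\beta^n,\qquad\delta_k^0\le Cn^L\,2^{m-k}(3/4)^{Ln}\beta^n.$$
The first inequality bounds $\mathsf E_n$ from above. The second bounds the integral by $Cn^L(9\sqrt e/16)^n\beta^n$, and $9\sqrt e/16<1$.

It remains to bound $\mathsf E_n$ from below. Put $\nu=\sum_l(2-\xi_l)^{-1}<L$ and $j=\lfloor\nu n\rfloor$. After substituting $\xi_lh_l$ for $h_l$ and normalizing, $h^j\prod_ly_l^{n-2}$ is the generating function of a sum of independent lattice vectors. The Lagrange equations for $\xi$ read $2\nu d_l\xi_l-\xi_l/(2-\xi_l)=1$. They say that the mean of this sum is $(n,\dots,n)+O(1)$.

The summands coming from $y_1$ take the value $0$ and each unit vector with positive probability. By the local limit theorem, the sum equals $(n-1,\dots,n-1)$ with probability at least $cn^{-L/2}$. Hence $\delta^0_{m-j}\ge cn^{-L/2}\beta^n$ for large $n$. ∎

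### 2.3 Diffuse polynomials

Call a real-valued polynomial on $(\mathbb C^n)^L$ *balanced* if it is a sum $P=\sum_{0\le\alpha\le\mathbf d}P_\alpha$, where $P_\alpha$ is homogeneous of degree $\alpha_l$ in both $z_l$ and $\bar z_l$. Let $\Delta_l=\sum_i\partial_{z_{l,i}}\partial_{\bar z_{l,i}}$. Let $\nabla^j$ denote the tensor of all $j$th derivatives in $z,\bar z$.

**Definition 2.4.** Let $\mathcal P$ be the finite family obtained from the $P_\alpha$ by applying any number of the operators $\Delta_l$. We call $P$ *diffuse* if every $Q\in\mathcal P$, of total degree $k$, satisfies
$$\|\nabla^kQ\|\le C,\qquad\text{and}\qquad\|\nabla^kQ\|_\flat\le Cn^{-1/2}\ \text{ if }k\ge2.$$

Sums of boundedly many diffuse polynomials are diffuse.

For a polynomial $f$ of bounded degree on $\mathbb S$, write $f=O_*(a)$ if $\|f\|_{L^2(\mu)}\le Ca$. By hypercontractivity [MW], the $L^4$ and $L^2$ norms of such polynomials are comparable uniformly in $n$. Hence $O_*(a)O_*(b)=O_*(ab)$.

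The moments of $z=\sqrt n\,\theta$, for $\theta\in\mathbb S$, are given by Wick's formula for standard Gaussians, multiplied by a factor between $c$ and $1$ that depends on the multidegree. From now on, put
$$d^*=2\sum_ld_l,\qquad s=n^{1/(16d^*)}.$$

**Lemma 2.5.** *Let $P$ be diffuse. Then $Q(\sqrt n\theta)=O_*(1)$ for all $Q\in\mathcal P$. Moreover, there is a closed set $\mathcal G\subset\mathbb S$, invariant under the phases of the $\theta_l$ and with $\mu(\mathcal G)\ge1/2$, with the following property. If $\theta\in\mathbb S$ satisfies $\sqrt n\operatorname{dist}(\theta,\mathcal G)\le2s$, then at $z=\sqrt n\theta$ every $Q\in\mathcal P$ satisfies*
$$|Q|\le Cs,\qquad\|\nabla^jQ\|\le C\ \ (j\ge1),\qquad\|\nabla^jQ\|_\flat\le Cn^{-1/16}\ \ (j\ge2).\tag{5}$$

We call such points $\theta$ *regular*.

*Proof.* Contracting some slots of a tensor $T$ with slots of $T'$ gives a tensor of norm at most $\|T\|\|T'\|$. If some but not all slots of $T'$ are used, the norm is at most $\|T\|\|T'\|_\flat$.

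Let $Q$ have degree $k$. Then $\nabla^jQ(z)$ is a multiple of the contraction of $\nabla^kQ$ with $k-j$ copies of $(z,\bar z)$. Expand $\mathbb E\|\nabla^jQ(z)\|^2$ by Wick's formula. A pair inside one copy of $\nabla^kQ$ replaces $Q$ by some $\Delta_lQ\in\mathcal P$. So each term contracts two tensors of bounded norm, and the expectation is $O(1)$.

Let $M$ be a flattening of $\nabla^jQ(z)$, and expand $\mathbb E\operatorname{tr}(MM^*)^2$ in the same way. Each term contracts four such tensors, each joined to at least two of the others. Contracting two adjacent ones first shows that the term is $O(n^{-1/2})$.

By Markov's inequality, there is a set $\mathcal G$ of measure at least $1/2$ on which $\|\nabla^jQ\|\le C$ for $j\ge0$ and $\|\nabla^jQ\|_\flat\le Cn^{-1/8}$ for $j\ge2$. Taylor expansion at the nearest point of $\mathcal G$ gives (5), since $n^{-1/8}s^{d^*}=n^{-1/16}$. ∎

**Lemma 2.6.** *Let $f$ be balanced, with $f=a/n+O_*(n^{-3/2})$ for a constant $a=O(1)$. Then $f(\theta)=\frac1nP(\sqrt n\theta)$ on $\mathbb S$ for a diffuse $P$.*

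*Proof.* Expanding in spherical harmonics, we may take every $P_\alpha$ harmonic in each $z_l$. These components are orthogonal, so $P_\alpha(\sqrt n\theta)=O_*(n^{-1/2})$ for $\alpha\ne0$. By Wick's formula, the $L^2$ norm of a harmonic $P_\alpha$ of degree $k$ is comparable to $\|\nabla^kP_\alpha\|$. Finally, $\|\cdot\|_\flat\le\|\cdot\|$. ∎

## 3 Polynomial group convolutional neural networks

### 3.1 The neurovariety

For $x,\theta\in\mathbb C[G]$ put $(x\star\theta)(g)=\sum_{a\in G}x(ga)\theta(a)$. This differs from the convolution in [HPL] by the substitution $\theta(a)\mapsto\theta(a^{-1})$, which does not change the neurovariety. Let $\sigma_r$ be the entrywise $r$th power.

**Definition 3.1.** The PGCNN with filters $\theta=(\theta_1,\dots,\theta_L)\in\mathbb C[G]^L$ is the map
$$x\mapsto\sigma_r\big(\cdots\sigma_r(\sigma_r(x\star\theta_1)\star\theta_2)\cdots\big)\star\theta_L.$$
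By equivariance, it is determined by its output at the identity $e$. This output is a form $\Phi(\theta)$ of degree $d_1$ in $x$. The *neurovariety* $V_G$ is the closure of the image of $\tilde\Phi$.

The map $\Phi$ has multidegree $\mathbf d$. We use one result from the source: the general fiber of $\tilde\Phi$ is an orbit of $G^{L-1}$, acting by translations of the hidden layers [HPL, Theorem 4.9]. This action is generically free, so
$$\deg\tilde\Phi=n^{L-1}.\tag{6}$$

### 3.2 The effect of the base locus

**Proposition 3.2.** *For every nontrivial $G$ we have $n^{L-1}\deg V_G<\mathsf D_n$.*

*Proof.* If $\theta_1$ is constant and the entries of $\theta_2$ sum to zero, then $\Phi(\theta)=0$. So the blow-up of the base ideal has a nonzero exceptional divisor $E$. On the blow-up, $h$ and $h'=h-E$ are nef and $h+h'$ is ample. Hence $h^m-h'^m=\sum_iE\,h^ih'^{\,m-1-i}>0$. ∎

**Example 3.3.** Let $L=r=2$ and $n=4$, so that $\mathsf D_4/4=40$. In Fourier coordinates, $V_G$ is the toric variety parametrized by the monomials $u_au_bv_{a+b}$ with $a,b\in\hat G$. Its polytope is a Cayley sum of four polytopes in a lattice of rank three. Its degree is the sum of the normalized mixed volumes of all multisets of three of them.

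For $\mathbb Z_2^2$, the polytopes are $\operatorname{conv}(0,e_1+e_2,e_1+e_3,e_2+e_3)$ and the three segments $[0,e_i]$. The degree is $2+3\cdot2+3\cdot1+1=12$.

For $\mathbb Z_4$, they are $\operatorname{conv}(0,e_1+e_2,e_3)$, $\operatorname{conv}(0,e_1-e_2,e_1-e_3)$, $[0,e_1]$ and $[0,e_2]$. The degree is $2(2+1+1)+2\cdot2+2\cdot1=14$.

## 4 Main results on neurovarieties of PGCNNs

### 4.1 Degree and Euclidean distance degree

**Theorem 4.1.** *Let $L,r\ge2$ and $\gamma=1/(32r^{L-1})$. There is $n_0=n_0(L,r)$ such that every finite group $G$ of order $n\ge n_0$ satisfies*
$$\big(1-e^{-n^\gamma}\big)\frac{\mathsf D_n}{n^{L-1}}\le\deg V_G<\frac{\mathsf D_n}{n^{L-1}},\qquad\big(1-e^{-n^\gamma}\big)\frac{\mathsf E_n}{n^{L-1}}\le\operatorname{gED}(V_G)\le\frac{\mathsf E_n}{n^{L-1}},$$
*where $\mathsf D_n$ and $\mathsf E_n$ are given by (4). In particular, $\log\operatorname{gED}(V_G)=n\log\beta+O(\log n)$, with $\beta$ as in Lemma 2.3.*

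For example, when $L=r=2$ we get $\deg V_G\sim\frac{2^{n-1}}n\binom{2n-2}{n-1}$ and $\beta=11+4\sqrt6$.

*Proof.* The upper bounds follow from (6), Lemma 2.2 and Proposition 3.2. An invertible linear change of each filter alters neither $V_G$ nor (6). So Propositions 4.2 and 4.3 below give
$$n^{L-1}F_{V_G}(\lambda)\ge(1-e^{-cs^2})F_0(\lambda)\qquad\text{for all }\lambda\ge n/2.$$
Dividing by $\lambda^m$ and letting $\lambda\to\infty$ bounds the degree from below. Integrating against $e^{-\lambda}$, and using (2) and Lemma 2.3, bounds the gED from below, with an additional relative error $Ce^{-cn}$. Finally, $s^2=n^{1/(8d^*)}$ and $8d^*<32r^{L-1}$. ∎

The first proposition is a statement of projective geometry.

**Proposition 4.2.** *Let $\Psi$ be a polynomial map of multidegree $\mathbf d$ into a Hermitian space. Suppose that*
$$\|\Psi(\theta)\|^2=1+\tfrac1nP(\sqrt n\,\theta)\quad\text{on }\mathbb S,\qquad\text{with $P$ diffuse.}\tag{7}$$
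*Then, for large $n$, the map $\tilde\Psi$ is an immersion at every regular point, and*
$$\deg\tilde\Psi\cdot F_V(\lambda)\ge(1-e^{-cs^2})F_0(\lambda)\qquad\text{for all }\lambda\ge n/2.$$

*Proof.* See Appendix A. ∎

The second verifies this hypothesis for networks.

**Proposition 4.3.** *There are a Hermitian norm on forms of degree $d_1$ and invertible matrices $S_1,\dots,S_L$ such that $\Psi(\theta)=\Phi(S_1\theta_1,\dots,S_L\theta_L)$ satisfies (7), with constants depending only on $L$ and $r$. Each $S_l$ preserves the hyperplane of filters whose entries sum to zero.*

*Proof.* See Appendix B. ∎

### 4.2 Critical points of the square loss

**Corollary 4.4.** *Let $(x_i,y_i)\in\mathbb R[G]\times\mathbb R$, $1\le i\le M$, be general data with $M\ge\binom{n+2d_1-1}{2d_1}$. Then the loss $f\mapsto\sum_i(f(x_i)-y_i)^2$ has exactly $\operatorname{gED}(V_G)$ complex critical points on the smooth locus of the cone over $V_G$. This number is $(1-O(e^{-n^\gamma}))\,\mathsf E_n/n^{L-1}$.*

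*Proof.* Up to a constant, the loss is $q(f-f_0)$, where $q(f)=\sum_if(x_i)^2$ is nondegenerate and $f_0$ is general. Write $q(f)=\ell(f^2)$, where $\ell$ is the sum of the evaluations at the $x_i$. By the bound on $M$, every linear functional on forms of degree $2d_1$ is such a sum for suitable complex $x_i$. So $q$ is a general member of the linear system of quadrics $f\mapsto\ell(f^2)$, which has no base points.

By Bertini's theorem, $\{q=0\}$ is transverse to all strata of a Whitney stratification of $V_G$. Suppose that $([f],[q(f,\cdot)])$ lies in the conormal variety. Then $q(f)=0$. By Whitney's condition (a), the tangent hyperplane of the quadric at $[f]$ contains the tangent space of the stratum through $[f]$. This contradicts transversality, so [DHOST, Theorem 5.4] applies. ∎

### 4.3 Singular layers

**Corollary 4.5.** *For every sufficiently large $G$, there are parameters at which every layer is a singular linear map and $\tilde\Phi$ is an immersion.*

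*Proof.* The mean of $\sum_l|\sum_g\theta_l(g)|^2$ over $\mathbb S$ is $L$. So this quantity is at most $4L$ at some point of $\mathcal G$. Projecting each filter to the hyperplane of zero sum and renormalizing moves that point by $O(n^{-1/2})$. The new point is regular, so $\tilde\Psi$ is an immersion there. The filters $S_l\theta_l$ have zero sum, and hence annihilate constant inputs. ∎

## 5 Conclusion and Outlook

The exact degree of a PGCNN depends on the structure of the group. For large groups, this dependence, together with the whole effect of the base locus and the singularities, changes the degree and the gED by a fraction smaller than any power of $1/|G|$.

We have not optimized $\gamma$ or computed $n_0$, and it is natural to ask whether the relative error is exponentially small. Corollary 4.4 concerns labels at one output position. A loss on all $n$ outputs gives a $G$-invariant quadric, and in that case our result gives only an upper bound. Counting real critical points remains open.

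## References

[AH] P. Aluffi, C. Harris. The Euclidean distance degree of smooth complex projective varieties. arXiv:1708.00024.

[BCG] S. Bobkov, G. Chistyakov, F. Götze. Second-order concentration on the sphere. *Commun. Contemp. Math.* 19 (2017).

[BE] P. Breiding, S. Eggleston. Reach of Segre–Veronese manifolds. arXiv:2307.04224.

[DHOST] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* 16 (2016).

[DSZ] M. Douglas, B. Shiffman, S. Zelditch. Critical points and supersymmetric vacua I. *Comm. Math. Phys.* 252 (2004).

[Gr] G. Graziani. On the Euclidean distance degree of shallow polynomial networks. arXiv:2601.16071.

[HPL] Y. Hendi, D. Persson, M. Larfors. The geometry of polynomial group convolutional neural networks. arXiv:2603.29566.

[Ja] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

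[KLW] K. Kubjas, J. Li, M. Wiesmann. Geometry of polynomial neural networks. *Algebraic Statistics* 15 (2024).

[KMQS] K. Kozhasov, A. Muniz, Y. Qi, L. Sodomaco. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105.

[Le] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[MW] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48 (1982).

[NP] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33 (2005).

[OSV] G. Ottaviani, L. Sodomaco, E. Ventura. Asymptotics of degrees and ED degrees of Segre products. arXiv:2008.11670.

[Pie] R. Piene. Polar classes of singular varieties. *Ann. Sci. École Norm. Sup.* 11 (1978).

[Pis] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206 (1986).

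[PS] L. Pastur, M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices.* AMS, 2011.

[SMK] V. Shahverdi, G. L. Marchetti, K. Kohn. On the geometry and optimization of polynomial convolutional networks. AISTATS 2025; arXiv:2410.00722.

## A Proof of Proposition 4.2

We need three lemmas. They concern a random determinant, the density of $\Omega_t$, and the flux of $\Omega_t$. Throughout, $n$ is large, and all estimates are uniform in $\lambda\ge n/2$ and $t\in[0,1]$.

**Notation.** Let $I_1,\dots,I_L$ be the projections onto the summands of $\mathbb C^m=(\mathbb C^{n-1})^L$. An $m\times m$ matrix $Z$ is *small* if $\|Z\|\le C$ and $|\operatorname{tr}I_aZ|\le Cs$ for all $a$.

A *block trace* of a tensor $R_{ij\bar p\bar q}$ is the contraction of one unbarred and one barred slot with some $I_a$. We call $R$ *small* if

- $\|R\|\le Cn$ and $\|R\|_\flat=o(n)$;
- each block trace has norm at most $Cn$;
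- each double block trace has absolute value at most $Cns$.

Tensors of norm $O(1)$ are small. So is $Z_{ip}(I_a)_{jq}$ for a small matrix $Z$, and this remains true after exchanging $i,j$ or $p,q$. Finally, put
$$K^0_{ij\bar p\bar q}=\sum_{a,b}\gamma_{ab}\big[(I_a)_{ip}(I_b)_{jq}+(I_a)_{iq}(I_b)_{jp}\big],\qquad\gamma_{ab}=1-\delta_{ab}/d_a\ge0.$$

**Lemma A.1.** *Let $H_0,H_1$ be complex symmetric Gaussian matrices with covariances $K^0$ and $K^0+R$, where $R$ is small. Then*
$$\mathbb E\det(\lambda I+H_1^*H_1)\le e^{Cs}\,\mathbb E\det(\lambda I+H_0^*H_0).$$

*Proof.* For $0\le\tau\le1$, let $Y$ be Gaussian with covariance $\Sigma=(K^0+\tau R)/\lambda$. We write $\mathbb E_\tau$ when $\tau$ matters. Then $\|\Sigma\|\le C$, and the covariance operator has operator norm $o(1)$. Put
$$f(Y)=\log\det(I+Y^*Y),\qquad A=(I+Y^*Y)^{-1}.$$
We have $0\le A\le I$, and the maps $Y\mapsto A$ and $Y\mapsto YA$ are Lipschitz with absolute constants. At a symmetric $Y$ we have $(I+YY^*)^{-1}=A^T$, and hence
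$$\frac{\partial f}{\partial\bar Y_{pq}}=(YA)_{pq},\qquad\frac{\partial(YA)_{pq}}{\partial Y_{ij}}=A_{ip}A_{jq}.\tag{8}$$

*Step 1: the exponential moment.* Regard $f$ as a function $\hat f$ of a real standard Gaussian vector. The Hessian of $f$ has bounded operator norm. So the Hessian of $\hat f$ has Euclidean norm $O(1)$ and operator norm $o(1)$.

Since $\hat f$ is even, $\mathbb E\nabla\hat f=0$, and the Poincaré inequality gives $\mathbb E\|\nabla\hat f\|^2\le C$. The function $\|\nabla\hat f\|$ is $o(1)$-Lipschitz. The Maurey–Pisier inequality [Pis], followed by Gaussian concentration, gives
$$\mathbb E\,e^{f-\mathbb Ef}\le\mathbb E\,e^{\pi^2\|\nabla\hat f\|^2/8}\le C.\tag{9}$$

*Step 2: fluctuations of $A$.* Put $M=\mathbb EA$ and $A^\circ=A-M$. By the Poincaré inequality, the real covariance operator of $A$ is at most $\mathbb E[DA\,\Sigma_{\mathbb R}\,DA^T]$. Here $DA$ is the differential of $Y\mapsto A$, and $\Sigma_{\mathbb R}$ is the real covariance of $Y$. So the covariance of $A$ has Euclidean norm $O(1)$. For every linear map $\mathcal T$ and bilinear form $\mathcal R$ on matrices, it follows that
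$$\mathbb E\|\mathcal T(A^\circ)\|^2\le C\|\mathcal T\|^2,\qquad|\mathbb E\,\mathcal R(A^\circ,A^\circ)|\le C\|\mathcal R\|.\tag{10}$$

*Step 3: the mean of $A$.* Put $\mathcal S(Z)_{qj}=\sum_{i,p}\Sigma_{ij\bar p\bar q}Z_{ip}$. Apply Gaussian integration by parts to $I=A+Y^*YA$. By (8),
$$I=M+\mathcal S(M)M+\mathbb E[\mathcal S(A^\circ)A].$$
The last term has norm $O(1)$ by (10).

Write $\mathcal S=\mathcal S_0+\mathcal S'$, where $\mathcal S_0(Z)=\lambda^{-1}\sum_{a,b}\gamma_{ab}\operatorname{tr}(I_aZ)I_b$. The map $\mathcal S'$ is the sum of $Z\mapsto\lambda^{-1}\sum_{a,b}\gamma_{ab}I_aZI_b$ and a flattening of $\tau R/\lambda$. So it has operator norm $o(1)$, and $\|\mathcal S'(I_a)\|\le C$.

Since $\mathcal S_0(M)\ge0$, the matrix $M_0=(I+\mathcal S_0(M))^{-1}$ is a combination of the $I_a$ with coefficients in $[0,1]$. We obtain
$$\|M-M_0\|\le\|\mathcal S'(M)\|+C\le o(1)\|M-M_0\|+C.$$
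Hence $\|M-M_0\|\le C$.

*Step 4: interpolation.* By (8),
$$\frac d{d\tau}\mathbb E_\tau f=\mathbb E_\tau\mathcal R(A,A),\qquad\mathcal R(Z,Z')=\lambda^{-1}\sum R_{ij\bar p\bar q}Z_{ip}Z'_{jq}.$$
By (10), this equals $\mathcal R(M,M)+O(1)$. By Step 3 and the smallness of $R$, we have $\mathcal R(M,M)=\mathcal R(M_0,M_0)+O(1)=O(s)$. Together with (9) and Jensen's inequality, this gives
$$\mathbb E_1e^f\le Ce^{\mathbb E_1f}\le e^{Cs}e^{\mathbb E_0f}\le e^{Cs}\,\mathbb E_0e^f.\qquad∎$$

**Lemma A.2.** *At every regular point, $\tilde\Psi_t$ is an immersion and $\Omega_t\le e^{Cs}\Omega_0$.*

*Proof.* Let $\theta$ be regular. Use the chart $\theta(w)=(\theta_a+w_a/\sqrt{d_a})_a$ with $w_a\in\theta_a^\perp\cong\mathbb C^{n-1}$. Then
$$\log N_0=\sum_ad_a\log(1+\|w_a\|^2/d_a).$$
By Lemma 2.1, the Gaussian matrix attached to $\Psi_0$ has covariance exactly $K^0$. By (7) and homogeneity, $N_t=N_0(1+tu)$, where
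$$u=\sum_\alpha u_\alpha\prod_a(1+\|w_a\|^2/d_a)^{-\alpha_a},\qquad u_\alpha(w)=\tfrac1nP_\alpha(\sqrt n\,\theta(w)).$$
At $w=0$, the bounds (5) give
$$|u_\alpha|\le Cs/n,\qquad\|\nabla^ju_\alpha\|\le Cn^{j/2-1}\ \ (1\le j\le4),\qquad\|\nabla^ju_\alpha\|_\flat=o(n^{j/2-1})\ \ (j=2,4).\tag{11}$$
A trace over $\theta_a^\perp$ is the full trace $\Delta_a$ minus a contraction with $\theta_a\otimes\bar\theta_a$. So (5) also shows that $\partial\bar\partial u_\alpha$ and $\partial^2\bar\partial^2u_\alpha$ are small.

Passing from $u_\alpha$ to $u$ adds terms $u_\alpha I_a$ in order two and $\nabla u_\alpha\otimes I_a$ in order three. In order four it adds $\nabla^2u_\alpha\otimes I_a$ and $u_\alpha I_a\otimes I_b$. Hence all these statements hold for $u$.

They also hold for $\phi=\log(1+tu)$. Indeed, $\nabla^j\phi$ differs from $\frac t{1+tu}\nabla^ju$ by products of at least two derivatives of $u$, and these have norm $O(n^{j/2-2})$.

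Thus $N_t=1+o(1)$, and the metric $\mathsf g=I+\partial\bar\partial\phi$ is $I+o(1)$ in operator norm. In particular, $\tilde\Psi_t$ is an immersion. Also,
$$\omega_t^m/\omega_0^m=\det\mathsf g\le e^{\operatorname{tr}(\mathsf g-I)}\le e^{Cs}.$$

Now change coordinates by $Z=\mathsf g^{-1/2}$, so that the metric becomes $I$. The matrix $Z-I+\frac12(\mathsf g-I)$ has trace norm $O(1)$. Hence each $ZI_aZ-I_a$ is small. This has two consequences.

- The tensor $\partial^2\bar\partial^2\log N_0$, which is a combination of the $I_a\otimes I_a$, changes by a small tensor.
- Small tensors stay small, because a block trace in the new coordinates is a contraction with $I_a$ plus a matrix of norm $O(1)$ in the old ones.

So the tensor $K$ of Lemma 2.1 is $K^0+R$ with $R$ small.

The function $\det(\lambda I+H^*H)$ is a sum of squared moduli of holomorphic polynomials in $H$. Its expectation therefore does not decrease when an independent Gaussian matrix is added to $H$. So we may replace the covariance of $H$ by its upper bound $K$ and apply Lemma A.1. ∎

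The Chern–Weil transgression formula gives $\partial_t\Omega_t=d\,\Xi_t$, where
$$\Xi_t=\Big[\Big(\sum_{i,p}\dot a_{ip}\wedge\operatorname{cof}_{ip}(I+\Theta_t)+\lambda\,\dot b\wedge\det(I+\Theta_t)\Big)e^{\lambda\omega_t}\Big]_{2m-1}.$$
Here $\dot a$ and $\dot b$ are $\sqrt{-1}/2\pi$ times the $t$-derivatives of the Chern connections of $J$ and $\mathcal O(\mathbf d)$.

**Lemma A.3.** *At a regular point, every covector $\xi$ of unit length for $\omega_0$ satisfies $|\xi\wedge\Xi_t|\le n^C\Omega_t$.*

*Proof.* Work in the chart of Lemma A.2, and let $\Gamma_t$ be the Gram matrix of $\Psi_t,\partial_1\Psi_t,\dots,\partial_m\Psi_t$. It is affine in $t$. By (11), it equals $I+o(1)$ in operator norm at $w=0$, and its first derivatives are $O(n^C)$. The connection matrix is $\Gamma_t^{-1}\partial\Gamma_t$, up to sign and transposition. So the coefficients of $\dot a$, and likewise of $\dot b$, are $O(n^C)$ in the frames of Lemma 2.1.

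It follows that $\xi\wedge\Xi_t$ is a combination of $O(n^4)$ forms with coefficients $O(n^C)$. Each of these forms is the top-degree part of
$$dw_j\wedge d\bar w_q\wedge\operatorname{cof}_{ip}(I+\Theta_t)\,e^{\lambda\omega_t}\qquad\text{or of}\qquad\lambda\,dw_j\wedge d\bar w_q\wedge\det(I+\Theta_t)\,e^{\lambda\omega_t}.$$
Expand such a form by (3) and divide by $\omega_t^m/m!$. Up to an absolute constant, the result is a sum of terms
$$\pm\lambda^{m-k-\epsilon}\,\mathbb E\big[\det H_{\mathcal A,\mathcal I}\,\overline{\det H_{\mathcal B,\mathcal I'}}\big],\qquad k=|\mathcal A|,$$
with $\epsilon=1$ in the first case and $\epsilon=0$ in the second. For fixed $i,j,p,q$, the pairs $(\mathcal A,\mathcal I)$ and $(\mathcal B,\mathcal I')$ determine each other, and each occurs at most once. By Cauchy–Schwarz, the sum is at most $\lambda^{-\epsilon}\,\mathbb E\det(\lambda I+H^*H)$ in absolute value. ∎

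*Proof of Proposition 4.2.* The immersion statement is part of Lemma A.2. Put $\rho=\sqrt n\operatorname{dist}(\theta,\mathcal G)$ and $\chi=\min(1,\max(0,2-\rho/s))$. The function $\chi$ descends to $X$. It is $C\sqrt n$-Lipschitz and is supported on regular points.

By concentration on a product of spheres [Le], $\mu(\rho\ge s)\le Ce^{-cs^2}$. The form $\Omega_0$ is invariant under $U(n)^L$, so as a measure it equals $F_0(\lambda)\mu$. Stokes' theorem and Lemmas A.2 and A.3 give
$$\Big|\frac d{dt}\int_X\chi\,\Omega_t\Big|=\Big|\int_Xd\chi\wedge\Xi_t\Big|\le n^Ce^{Cs}e^{-cs^2}F_0(\lambda).$$
Since $\Omega_1\ge0$ on $U$, we conclude that
$$\int_U\Omega_1\ge\int_X\chi\,\Omega_1\ge\big(1-Ce^{-cs^2}-n^Ce^{Cs-cs^2}\big)F_0(\lambda).$$
As $s$ is a positive power of $n$, the proposition follows from (2) after decreasing $c$. ∎

## B Proof of Proposition 4.3

**Notation.** Let $(e_g)$ be the standard basis of $\mathbb C[G]$, and define tensors
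$$v_1(g)=\sum_a\theta_1(a)e_{ga},\qquad v_l(g)=\sum_a\theta_l(a)\,v_{l-1}(ga)^{\otimes r}.$$
Thus $v_L(e)$ is the Kronecker parametrization of [HPL], and $\Phi(\theta)$ is its symmetrization.

Let $T$ be the complete $r$-ary tree with its root at level $L$ and its $d_1$ leaves at level $1$. For a labeling $g:T\to G$, let $p_i(g)$ be the product of the labels along the path from the root to the leaf $i$. Then
$$v_L(e)=\sum_g\ \prod_{v\in T}\theta_{\operatorname{level}(v)}(g_v)\ \bigotimes_ie_{p_i(g)}.$$
For a permutation $\pi$ of the leaves, put $N_\pi=\langle\pi v_L(e),v_L(e)\rangle$. Automorphisms of $T$ fix $v_L(e)$. For a suitable multiple of the standard norm on symmetric tensors, we therefore have
$$\|\Phi(\theta)\|^2=N_{\rm id}+\frac1{|\operatorname{Aut}T|}\sum_{\pi\notin\operatorname{Aut}T}N_\pi.\tag{12}$$
We treat the two parts in two lemmas.

**Lemma B.1.** *If $\pi\notin\operatorname{Aut}T$, then on $\mathbb S$ the function $N_\pi$ has mean $O(n^{-1})$ and variance $O(n^{-3})$.*

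*Proof.* It suffices to prove this for independent Gaussian filter entries of variance $1/n$. Indeed, the conditional expectation of the Gaussian $N_\pi$, given the directions of the filters, is the spherical $N_\pi$ times a constant that is at least $1$.

Take a second copy $T'$ of $T$, carrying the conjugated filters. Then $N_\pi$ is a sum over the pairs of labelings $g,g'$ that satisfy the equations
$$p_i(g)=p_{\pi(i)}(g'),\qquad1\le i\le d_1.$$
Expand each monomial into Wick products [Ja]. The terms are indexed by the level-preserving partial matchings between $T$ and $T'$. Given a matching, matched vertices share a variable in $G$, which we call an *inner letter*. Each of the $2k$ unmatched vertices has its own *outer letter*.

Let $p(o)$ be the probability that uniform inner letters satisfy all the equations, given the values $o$ of the outer letters. Let $\bar p$ be the average of $p(o)$. For $k=0$, the matching contributes the constant $\bar p$. For $k\ge1$, it contributes the sum over $o$ of $p(o)$ times a Wick product of $2k$ filter entries. This has mean zero and variance at most
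$$Cn^{-2k}\sum_op(o)^2\le C\,\bar p\,\max p.$$
So we must show that $\bar p\le n^{-1}$ for $k=0$, and that $\bar p\max p\le n^{-3}$ for $k\ge1$.

We use the following observation, valid in any group. Suppose that the letter $a_i$ occurs exactly once in the equation $\mathcal E_i$ and does not occur in $\mathcal E_1,\dots,\mathcal E_{i-1}$, for $i\le j$. Then, given all other letters, these $j$ equations hold with probability $n^{-j}$.

Each vertex determines a *block*, the set of equations in which it takes part. At each level, the blocks of $T$ and of $T'$ form two partitions into sets of one common size. Since $\pi\notin\operatorname{Aut}T$, the two partitions differ at some level. At this level, form the bipartite graph that joins vertices whose blocks meet. Choose a component $\Gamma$ that is not a single edge.

Every vertex of $\Gamma$ has at least two neighbors, since a block contained in another block of the same size equals it. If $\Gamma$ carries at least $j+1$ distinct letters, then a spanning tree on these letters and the observation give $\bar p\le n^{-j}$.

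*Case 1: all letters of $\Gamma$ are outer.* Then there are at least four of them, and $\bar p\le n^{-3}$.

*Case 2: $\Gamma$ carries an inner letter.* Its vertex has a neighbor with a different letter. So the inner letter occurs exactly once in some equation, and $\max p\le n^{-1}$. This settles $k=0$. For $k\ge1$ it remains to show that $\bar p\le n^{-2}$, and we are done if $\Gamma$ carries three letters.

Otherwise $\Gamma=K_{2,2}$, with the same two letters $b,c$ on each side. There are then equations of all four types $(b,b)$, $(b,c)$, $(c,b)$, $(c,c)$. Let $a$ be an outer letter of $T$. It occurs at most once in each equation.

- Suppose that some equation of type $(b,c)$ or $(c,b)$ does not contain $a$. Take it as $\mathcal E_1$, with $a_1=b$. Take any equation containing $a$ as $\mathcal E_2$, with $a_2=a$.
- Otherwise the block of $a$ meets the blocks of both $b$ and $c$ in $T$, so $a$ is their common ancestor. Take $\mathcal E_1$ of type $(c,c)$ with $a_1=a$, and $\mathcal E_2$ of type $(b,c)$ with $a_2=b$.

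In both situations $\bar p\le n^{-2}$. ∎

Put $A_l(g,h)=\sum_a\theta_l(a)\overline{\theta_l(gah^{-1})}$.

**Lemma B.2.** *If $r\ge3$, then $N_{\rm id}=1+O_*(n^{-3/2})$. If $r=2$, then*
$$N_{\rm id}=1+\sum_{l=2}^Ld_l\,q_l+O_*(n^{-3/2}),\qquad q_l=\sum_{h\ne e}A_l(e,h)\,A_{l-1}(h,e)^2.$$

*Proof.* Put $\kappa_l(g)=\langle v_l(g),v_l(e)\rangle$, so that $N_{\rm id}=\kappa_L(e)$. Then
$$\kappa_1(g)=A_1(g,e),\qquad\kappa_l(g)=\sum_hA_l(g,h)\,\kappa_{l-1}(h)^r.\tag{13}$$
For a fixed matrix $M$,
$$\mathbb E|\langle M\theta_l,\theta_l\rangle|^2=\frac{|\operatorname{tr}M|^2+\|M\|^2}{n(n+1)}.\tag{14}$$
Thus $A_l(g,e)=O_*(n^{-1/2})$ for $g\ne e$, while $A_l(e,e)=1$. Moreover, if the coefficients $c_h$ are independent of $\theta_l$ and uniformly $O_*(\epsilon)$, then (14) gives
$$\sum_hc_hA_l(g,h)=O_*(\epsilon),\tag{15}$$
because each entry of the corresponding matrix is one of the $c_h$.

Apply (15) to the terms $h\ne e$ of (13). By induction on $l$, we get $\kappa_l(g)=A_l(g,e)+O_*(n^{-r/2})$ uniformly in $g$. This proves the claim for $r\ge3$.

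For $r=2$, it gives $\kappa_{l-1}(h)^2=A_{l-1}(h,e)^2+O_*(n^{-3/2})$ for $h\ne e$. Applying (15) again, we find $\kappa_l(e)=\kappa_{l-1}(e)^2+q_l+O_*(n^{-3/2})$. Since $\kappa_{l-1}(e)-1=O_*(n^{-1})$, it follows that
$$\kappa_l(e)-1=2(\kappa_{l-1}(e)-1)+q_l+O_*(n^{-3/2}).$$
Iterating from $\kappa_1(e)=1$ proves the claim. ∎

*Proof of Proposition 4.3.* For $r\ge3$, take $S_l=I$ and combine (12) with Lemmas B.1, B.2 and 2.6. Now let $r=2$. In this case the involutions of $G$ contribute a term that need not be diffuse, and we remove it by a change of variables.

**Isolating the involutions.** Define a matrix $B$ by
$$\langle B\theta_l,\theta_l\rangle=\frac1{n+1}\sum_{h^2=e,\ h\ne e}A_l(e,h).$$
Then $(n+1)B$ is the adjacency matrix of a regular simple graph on $n$ vertices. So $\operatorname{tr}B=0$ and $\|B\|\le1$. An adjacency matrix is half the sum of the all-ones matrix and a symmetric matrix with entries $\pm1$. Its eigenvalues are therefore at least $-n/2$, and $I+B\ge\frac12I$.

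We claim that
$$W_l(z)=n^{-2}\big(q_l(z)-\|z_{l-1}\|^4\langle Bz_l,z_l\rangle\big)$$
is diffuse. The polynomial $q_l$ is given by a tensor with entries $0$ and $1$, supported on the tuples
$$(a_1,a_1h^{-1};\ a_2,ha_2;\ a_3,ha_3),\qquad h\neq e.$$
This tensor has norm at most $n^2$.

Consider a flattening in which $i$ of the three pairs of slots lie entirely among the rows and $j$ lie entirely among the columns. Then $i,j\le2$ and $i+j\le3$. The row sums are at most $n^{j}$ if $i\geq1$, and at most $n^{j+1}$ if $i=0$. The column sums satisfy the symmetric bounds. The product of the two bounds is at most $n^3$, so by the Schur test the operator norm is at most $n^{3/2}$.

The second term of $W_l$ has a coefficient tensor of norm $O(n^{-1})$. So $W_l$ itself satisfies the bounds of Definition 2.4. As for its Laplacians, $\Delta_lW_l=0$, and
$$\Delta_{l-1}W_l=2n^{-2}\Big(\sum_{h\ne e}A_l(e,h)A_{l-1}(h^2,e)-(n+1)\|z_{l-1}\|^2\langle Bz_l,z_l\rangle\Big),$$
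where the $A$'s are evaluated at $z$. This has a coefficient tensor of norm $O(n^{-1/2})$. Finally, $\Delta_{l-1}^2W_l=0$ by the choice of $B$. The claim follows.

On $\mathbb S$ we have $q_l=\langle B\theta_l,\theta_l\rangle+\frac1nW_l(\sqrt n\theta)$. Hence (12) and Lemmas B.1, B.2 and 2.6 give
$$\|\Phi(\theta)\|^2=1+\sum_{l\ge2}d_l\langle B\theta_l,\theta_l\rangle+\tfrac1nP(\sqrt n\theta)\quad\text{on }\mathbb S,\qquad\text{with $P$ diffuse.}\tag{16}$$

**Changing variables.** Put $S_1=I$ and $S_l=(I+B)^{-1/2}$ for $l\ge2$. These symmetric matrices have the constant vector as an eigenvector, so they preserve the hyperplane of zero sum. The matrix
$$Z=(I+B)^{-1}-I=-B+B^2(I+B)^{-1}$$
has bounded norm and bounded trace. By (14), the functions $\varrho_l=\|S_l\theta_l\|^2$ satisfy $\varrho_l=1+O_*(n^{-1})$.

The polynomial $P\circ S$ is diffuse. Indeed, for $l\ge2$, applying $\Delta_l$ to $Q\circ S$ amounts to contracting two slots of the tensor of $Q$ with $I+Z$. The terms without $Z$ inherit the bounds of Definition 2.4, because $S$ has bounded operator norm. A term involving $Z$ has norm $O(1)$. If it has a remaining slot, its norm is $O(n^{-1/2})$, by the bound on flattenings.

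Since $S_l(I+B)S_l=I$ for $l\ge2$, we have $\langle BS_l\theta_l,S_l\theta_l\rangle=1-\varrho_l$ on $\mathbb S$. By (16) and homogeneity,
$$\|\Phi(S\theta)\|^2=\prod_l\varrho_l^{d_l}\Big(1+\sum_{l\ge2}d_l\frac{1-\varrho_l}{\varrho_l}\Big)+\frac1n\sum_\alpha P_\alpha(\sqrt nS\theta)\prod_l\varrho_l^{d_l-\alpha_l}.$$
Here $\varrho_1=1$. The first term is a polynomial in the $\varrho_l-1$ with constant term $1$ and no linear term, so it equals $1+O_*(n^{-2})$. By Lemma 2.5, $P_\alpha(\sqrt nS\theta)=O_*(1)$. So the second term equals $\frac1nP(\sqrt nS\theta)+O_*(n^{-2})$.

The difference $\|\Phi(S\theta)\|^2-1-\frac1nP(\sqrt nS\theta)$ is thus balanced and $O_*(n^{-2})$. By Lemma 2.6, it can be absorbed into the diffuse polynomial. This proves (7). ∎
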